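\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{The Low-Complexity Tail of LZ76: An Asymptotic Count, and
Polynomial-Time Uniform Sampling up to $n^{1/2-\varepsilon}$ Phrases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many binary strings of length $n$ have exactly $z$ phrases in their
Lempel--Ziv 76 (LZ76) parsing, and how can one be drawn uniformly? For small
$z$ these strings are exponentially rare, and the Monte Carlo method used to
reach them has no known rate of convergence. For fixed $\varepsilon>0$ and
$z\le n^{1/2-\varepsilon}$, we give an exactly uniform sampler that runs in
expected polynomial time, and a fully polynomial randomized approximation
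scheme for the number $N(n,z)$ of such strings. In the same range we prove that
$\log_2N(n,z)=z\log_2(\kappa n^2/z)+O(\log^2n)$ for an absolute constant
$\kappa$. The formula continues to hold, with error $o(z)$, from there up to
$z=n/\mathrm{polylog}\,n$. These results follow from a comparison with weighted
increasing trees, which can be counted exactly. They show that at
$z=n^\alpha$, $0<\alpha<1$, the number of strings of complexity
$K=z\log_2n$ is $2^{(2-\alpha+o(1))K}$, in place of the commonly assumed $2^K$.
Polynomial-time sampling beyond the square root remains open.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $z(x)$ be the number of phrases in the LZ76
parsing~\cite{lz} of a string $x\in\{0,1\}^n$, and let $K(x)=z(x)\log n$ be its
LZ76 complexity. Logarithms are binary unless written $\ln$. We study the level
sizes
\begin{equation}
N(n,z)=|\{x\in\{0,1\}^n:z(x)=z\}|,
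\end{equation}
or equivalently the complexity distribution $P(K)=2^{-n}N(n,z)$. Almost all of
its mass lies near $K=n$. The strings of interest in simplicity
bias~\cite{dingle} and in the indexing of repetitive data~\cite{navarro} lie far
out in the lower tail.

Erturk et al.~\cite{erturk} propose to study such strings by \emph{uniform
complexity weighting} (UCW), in which one picks a level uniformly and then a
string uniformly within it. They estimate $P(K)$ and draw UCW samples with a
Markov chain, the nested neutral set estimator (NNSE). Their error bound is in
terms of a mixing time that is not known, and their independent LZ76 runs differ
most for long strings of low complexity. They name the lack of convergence
guarantees as a limitation, and they ask for analytical results on UCW.

For LZ78 the level sizes satisfy a recurrence~\cite{dg}. For LZ76 the possible
next phrases depend on all substrings of the text so far. We know of no earlier
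polynomial-time method that samples or approximately counts its levels over a
range $z\le n^c$, for any $c>0$. Writing each phrase as a pointer, a length and
a symbol bounds $N(n,z)$ from above. Bounds of this kind, matched with explicit
constructions, count related classes of repetitive strings up to a constant
factor in the exponent~\cite{knp,sm}. A rejection sampler needs much more,
namely a bound that is correct up to a polynomial factor.

Here we find such a bound for $z\le n^{1/2-\varepsilon}$. We restrict the
pointers using the familiar fact that a leftmost occurrence contains the end of
a phrase~\cite{ku,rrrs}. The restricted descriptions are weighted increasing
trees~\cite{bfs}, so they can be generated by the recursive method~\cite{fzv}.
As in the estimator of Karp, Luby and Madras~\cite{klm}, we keep a description
only if it is the canonical one for its string. The main work is to prove that
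this happens with inverse polynomial probability, although each of the $z$
phrases must pass a test that involves the entire preceding text.

\subsection*{Original Contributions}
\begin{itemize}
\item For fixed $\varepsilon>0$ and $z\le n^{1/2-\varepsilon}$, we sample a level
exactly and approximate its size to any relative accuracy, in expected
polynomial time. This gives exact UCW sampling over these levels.
\item We obtain a formula for $\log P(K)$. Its error is $O(\log^2n)$ in that range
and $o(z)$ from there up to $n/\mathrm{polylog}\,n$ phrases.
\item We give a polynomial-time code whose length, for
$z\le n^{1/2-\varepsilon}$, exceeds $\log N(n,z)$ by only
$O(\varepsilon^{-1}\log n)$ bits for the whole string.
\end{itemize}

\section{Complexity Measure}

Write $x[p,q]=x_p\cdots x_q$. This occurrence is \emph{old} if the same word
also occurs starting before $p$, with overlap allowed, and \emph{new} otherwise.
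LZ76 cuts $x$ from the left into shortest new occurrences, called complete
phrases. An old remainder, if there is one, counts as one more phrase. The
alternative convention of counting one plus the number of complete phrases gives
level sizes $N(n+1,z)/2$, so our results apply to it as well.

Suppose that $x$ is cut into $m$ pieces, each of which is old or empty once its
last symbol is removed. Then $z(x)\le m$~\cite{lz}. Moreover, a new occurrence
must contain the last position of the piece in which it starts. The number
$d_s(x)$ of distinct substrings of length $s$ therefore satisfies~\cite{rrrs}
\begin{equation}\label{eq:ds}
d_s(x)\le sm.
\end{equation}

\section{Methods}

\subsection{Copy Schemes}

Let $2\le z\le n$. A \emph{scheme} has positive phrase lengths
$\ell_1=1,\ell_2,\dots,\ell_z$ with sum $n$. For each $j\ge2$ it also has a
pointer $p_j$, which must be one of the last $\min(\ell_i,\ell_j)$ positions of
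some phrase $i<j$. The number of schemes is $M(n,z)=\sum_\ell W(\ell)$, where
\begin{equation}\label{eq:W}
W(\ell)=\prod_{j=2}^zD_j(\ell),\qquad D_j(\ell)=\sum_{i<j}\min(\ell_i,\ell_j).
\end{equation}
Given $x_1$, we decode a scheme by producing each phrase $j\ge2$ in turn. We
copy $\ell_j$ symbols, one at a time, starting from position $p_j$, and flip
the last one.

The \emph{canonical scheme} of a string uses its LZ76 phrase lengths. Its pointer
$p_j$ is the leftmost occurrence of phrase $j$ without its last symbol, with
$p_j=1$ if $\ell_j=1$.

\begin{lemma}\label{lem:canon}
Every string of length $n$ with $z$ phrases has a canonical scheme, and each
canonical scheme belongs to exactly four strings, one for each choice of $x_1$
and $x_n$. In particular, $N(n,z)\le4M(n,z)$.
\end{lemma}
\begin{proof}
A nonempty leftmost occurrence is new, so it contains the end of the phrase in
which it starts. Thus $p_j$ is an allowed pointer, as is position $1$. For $j<z$
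phrase $j$ is new, so its last symbol differs from the one that continued
copying would give. Hence the scheme and $x_1$ determine $x[1,n-1]$. Neither
flipping $x_n$ nor complementing all of $x$ changes the scheme.
\end{proof}

\subsection{Calculating the Number of Schemes}

Call phrase $i$ the parent of phrase $j$ if it contains $p_j$. This defines an
increasing tree on $\{1,\dots,z\}$, that is, a rooted tree whose labels increase
away from the root. Expanding~\eqref{eq:W} gives a sum over such trees, in which
an edge $ij$ has weight $\min(\ell_i,\ell_j)$.

Let $T(k,s,a)$ be the total weight of increasing trees with $k$ vertices, total
length $s$ and root length $a$. Then $T(1,s,a)=\mathbf 1[s=a]$. For $k\ge2$,
vertex $2$ is a child of the root, and detaching its subtree gives
\begin{multline}\label{eq:rec}
T(k,s,a)=\sum_{k',s',a'}\binom{k-2}{k'-1}\min(a,a')\\
\times T(k',s',a')\,T(k-k',s-s',a).
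\end{multline}
The entries have $O(z\log n)$ bits, so $M(n,z)=T(z,n,1)$ can be computed in
polynomial time.

To draw a uniform scheme, choose a term of~\eqref{eq:rec} in proportion to its
value, choose the labels of the subtree and the pointer offset uniformly, and
recurse. Ordering these choices also lets us convert between a scheme and its
rank in polynomial time.

\subsection{Sampling a Level and Estimating $P(K)$}

\begin{algorithm}[t]
\caption{Uniform sampling of an LZ76 level}\label{alg}
\begin{algorithmic}[1]
\Require length $n$, number of phrases $z$
\State compute the table $T$ from \eqref{eq:rec}
\Repeat
\State draw a uniform scheme $(\ell,p)$
\State decode it to a string $x$, using a uniform bit $x_1$
\State replace $x_n$ by a uniform bit
\Until{$(\ell,p)$ is the canonical scheme of $x$}
\State \Return $x$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:canon}, one trial of Algorithm~\ref{alg} returns each string of
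the level with probability $1/(4M)$. The output is therefore exactly uniform,
and a trial succeeds with probability $N/(4M)$. To estimate $N$, we run trials
until $s$ have succeeded. If this takes $t$ trials, we report
$\widehat N=4Ms/t$.

For the analysis we extend $W$ to positive real lengths $y$ and write
$|y|=\sum_jy_j$. Put $Z_z=\int W(y)e^{-|y|}dy$. Since $W$ is homogeneous of degree
$z-1$,
\begin{equation}\label{eq:V}
V_z(s):=\int_{|y|\le s}W(y)\,dy=\frac{Z_z\,s^{2z-1}}{(2z-1)!}.
\end{equation}
Since $W$ is nondecreasing in each coordinate, integration over the cubes
$\ell+[0,1]^z$ gives
\begin{equation}\label{eq:MV}
\sum_{n'\le n}M(n',z)\le V_z(n+z)=:V.
\end{equation}

\section{Results}

\subsection{Schemes and Strings}

Our main theorem states that these upper bounds lose very little.

\begin{theorem}\label{thm:main}
There are absolute constants $A\ge2$ and $C$ such that, for
$0<\varepsilon<1/2$ and $n\ge n_0(\varepsilon)$,
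\begin{equation}
2^{-\Delta}V\le N(n,z)\le4M(n,z)\le4V
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] $2\le z\le n^{1/2-\varepsilon}$ and $\Delta=C\varepsilon^{-1}\log n$.
\item[(b)] $2\le z\le n/(\log n)^A$ and
\[
\Delta=(\log n)^A\min\{(1+z^2/n)^2,\ z^2/n+z^{4/5}\}.
\]
\item[(c)] $n/(\log n)^A\le z\le(1-\varepsilon)n/\log n$ and
$\Delta=Cz\log\log n$.
\end{itemize}
\end{theorem}

Part (c) is elementary and is included to complete the range. The proof of the
theorem occupies Appendices~\ref{app:len}--\ref{app:proof}.

The idea for (a) is as follows. A random phrase fails to be canonical only when
some window across an earlier phrase boundary is old. We spend
$O(1/\varepsilon)$ phrases on a seed word that contains no high powers, which
costs a polynomial factor. Random copying largely preserves this property, so
no long word is frequent in the text. The flipped symbols then make nearly all
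boundary windows new. Each phrase fails with probability about
$n^{\varepsilon}z/n$ on average, and a union bound applies.

\subsection{UCW Sampling in Polynomial Time}

\begin{theorem}\label{thm:alg}
Let $0<\varepsilon<1/2$, $n\ge n_0(\varepsilon)$ and
$2\le z\le n^{1/2-\varepsilon}$. Algorithm~\ref{alg} returns an exactly uniform
string of length $n$ with $z$ phrases in expected time $n^{O(1/\varepsilon)}$.
For $0<\delta<1$, both $N(n,z)$ and $P(K)$ can be estimated within a factor
$1\pm\delta$, with probability at least $3/4$, by $O(\delta^{-2})$ runs of the
algorithm.

The expected time per run is $2^{\mathrm{polylog}\,n}$ for $2\le z\le\sqrt n$. It
is $2^{O(n\log\log n/\log n)}$ for $2\le z\le(1-\varepsilon)n/\log n$.
\end{theorem}
\begin{proof}
The expected number of trials per success is $4M/N\le4\cdot2^\Delta$. The number
of trials needed for $s$ successes has relative variance at most $1/s$. For
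$s=\lceil16/\delta^2\rceil$, Chebyshev's inequality puts it within a factor
$1\pm\delta/2$ of its mean with probability at least $3/4$.
\end{proof}

Taking medians reduces the failure probability as usual. Choosing $z$ uniformly
before running the algorithm gives exact UCW over the levels
$z\le n^{1/2-\varepsilon}$.

\subsection{The Complexity Distribution $P(K)$}

\begin{theorem}\label{thm:count}
There is an absolute constant $\kappa\in[e/8,e/4]$ such that, in each case of
Theorem~\ref{thm:main},
\begin{equation}
\log P(K)=-n+z\log\frac{\kappa n^2}{z}+O(\Delta+\log^2n).
\end{equation}
The error is $O(\log^2n)$ for fixed $\varepsilon$ and
$2\le z\le n^{1/2-\varepsilon}$. It is $o(z)$ for
$n^{1/3}\le z\le n/(\log n)^{A+1}$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:kappa} shows that $\ln(Z_z/z!)=\mu z+O(\log^2z)$ with
$-\ln2\le\mu\le0$. By~\eqref{eq:V} and Stirling's formula,
\[
\log V=z\log(\kappa n^2/z)+O(z^2/n+\log^2n),
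\]
where $\kappa=e^{1+\mu}/4$. In each case $z^2/n=O(\Delta)$.
\end{proof}

For $z=n^{\alpha+o(1)}$ with $0<\alpha<1$, the level therefore holds
$2^{(2-\alpha+o(1))K}$ strings. The scaling $P(K)\propto2^K$ seen roughly
in~\cite{erturk} is the limiting case $\alpha\to1$. In particular,
$\sum_x2^{-K(x)}$ is unbounded for the normalization $K=z\log n$.

\subsection{Comparison with Other Complexity Measures}

\begin{corollary}
There is a prefix code on $\{0,1\}^n$, with polynomial-time encoder and decoder,
whose length is at most $\log M(n,z(x))+\log n+4$. In each case of
Theorem~\ref{thm:main}, this is $\log N(n,z)+O(\Delta+\log n)$.

If $z=n^{\alpha+o(1)}$ with $0<\alpha<1$, then all but a fraction $1/n$ of the
level has Kolmogorov complexity $(2-\alpha+o(1))K$. Any lossless code spends at
least $(2-\alpha-o(1))K$ bits on all but a fraction $1/n$ of that level.
\end{corollary}
\begin{proof}
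Use enumerative coding~\cite{cover}: send $z$, the bits $x_1$ and $x_n$, and the
rank of the canonical scheme. Conversely, at most $N/n$ strings have
descriptions shorter than $\log N-\log n-1$. Now apply
Theorems~\ref{thm:main} and~\ref{thm:count}.
\end{proof}

This affects how UCW scatter plots are read. At these levels every lossless code
lies above the diagonal when plotted against $K$, even a code that exploits
every pattern found by LZ76.

\section{Discussion}

For $z\le n^{1/2-\varepsilon}$, a uniform string with $z$ phrases is a random
weighted tree conditioned on an event of inverse polynomial probability. This
gives the sampler and the count. It also offers a route to further results on
UCW, since an event of superpolynomially small probability for the tree model
remains so for the level.

The results have limits. The levels reached in polynomial time are a vanishing
fraction of all levels. We have not optimized the exponent or run experiments,
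and we do not claim that Algorithm~\ref{alg} is faster than the NNSE for strings
of a few hundred bits. Nor do we bound the mixing time of the NNSE. When $K$ is
proportional to $n$, we have only the coarse estimate (c).

Our polynomial bound stops at the square root because the bound on the expected
number of failing phrases, which is at least $z^2/n$, exceeds one there. Whether
larger levels can be sampled in polynomial time is open, as is the value of
$\kappa$.

\appendices

\section{Phrase Lengths}\label{app:len}

Throughout the appendices $n$ is large. We write $a\lesssim b$ if
$a\le(\log n)^cb$ for an absolute constant $c$. Let $\nu$ be the distribution on
$(0,\infty)^z$ with density $W(y)e^{-|y|}/Z_z$.

\begin{lemma}\label{lem:dom}
Under $\nu$, and given the other coordinates, $y_j$ stochastically dominates an
exponential variable of mean one, and
$\Pr(y_j>t)\le2^{3+\ln z}e^{-t/2}$. Moreover, $z/2\le Z_{z+1}/Z_z\le z$.
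\end{lemma}
\begin{proof}
The conditional density of $y_j$ at $t$ is proportional to $e^{-t}g(t)$, where
$g$ is $W$ as a function of $y_j$. It is nondecreasing, which gives the
domination.

Consider $tg'(t)/g(t)$. The factor $D_j$ contributes at most $1$. A factor $D_i$
with $i>j$ contributes $t/D_i$ if $y_i>t$, and nothing if $y_i<t$. For the $s$th
index $i>j$ with $y_i>t$ we have $D_i\ge st$. Thus $tg'/g\le2+\ln z$ almost
everywhere, and $y_j$ is dominated by a gamma variable of shape $3+\ln z$.
Markov's inequality for $e^{y_j/2}$ gives the tail bound.

Finally, integrating out $y_{z+1}$ gives
$Z_{z+1}/Z_z=\sum_{i\le z}\E_\nu(1-e^{-y_i})$. By the domination, each term lies
in $[1/2,1]$.
\end{proof}

Let $2\le z\le n$ and $1\le L\le n$. Put $\Lambda=\lceil C_0L\log n\rceil$, where
$C_0$ is a large absolute constant. For positive integers
$\ell_1,\dots,\ell_z$, with no restriction $\ell_1=1$, put $w_j=\Lambda/\ell_j$.
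Call $\ell$ \emph{regular} if $|\ell|\le zL+z$ and
\begin{itemize}
\item[(R1)] $\ell_j\le\Lambda$ for all $j$;
\item[(R2)] any $\lceil C_0\log n\rceil$ consecutive terms include one that is at
least $L/40$;
\item[(R3)] $\sum_{i<j}w_i^2w_{i+1}^2\le j(\log n)^{C_0}$ for all $j\le z$.
\end{itemize}

\begin{lemma}\label{lem:reg}
The sum of $W(\ell)$ over regular $\ell$ is at least $V_z(zL)/2$.
\end{lemma}
\begin{proof}
Let $u$ have density proportional to $W$ on $\{|u|\le zL\}$. Since
$W(\lceil u\rceil)\ge W(u)$, it suffices to show that $\lceil u\rceil$ is regular
with probability at least $1/2$.

By homogeneity we can write $u=\xi zL\,y/|y|$, where $y\sim\nu$ and $\xi^{2z-1}$
is uniform on $[0,1]$ and independent of $y$. Also, $|y|$ is a gamma variable of
shape $2z-1$. We have $\Pr(\xi<1/2)\le1/8$. Markov's inequality for $|y|$ and for
$1/|y|$ gives $z/10\le|y|\le20z$ with probability at least $4/5$. So with
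probability above $2/3$,
\begin{equation}\label{eq:scale}
Ly_j/40\le u_j\le10Ly_j\quad\text{for all }j.
\end{equation}

By Lemma~\ref{lem:dom}, three further statements hold with probability $1-o(1)$:
all $y_j\le8\ln n$; any $\lceil C_0\log n\rceil$ consecutive coordinates include
one that is at least $1$; and $y_1\ge1/\log n$. With~\eqref{eq:scale} they give
(R1) and (R2). For every $j\ge2$ they also imply the event
\[
H_j=\Big\{\sum_{i<j}\min(y_i,1)\ge j/\log^3n\Big\}.
\]

Suppose that $H_j$ holds, and vary one coordinate $y_{j'}=t\le1$, with
$j'\in\{j,j+1\}$. Then $D_{j'}\le jt$, which is at most $t\log^3n$ times the value
of $D_{j'}$ at $t=1$. The other factors of $g$ are nondecreasing, and
$\int e^{-t}g(t)\,dt\ge g(1)/e$. Hence the conditional density of $y_{j'}$ is
$\lesssim t$ on $(0,1]$.

Put $v_j=\min\{n,\max(1,1/y_j)\}$. The event $H_j$ does not involve $y_j$ or
$y_{j+1}$, so integrating out these coordinates in turn gives
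$\E[v_j^2;H_j]\lesssim1$ and $\E[v_j^2v_{j+1}^2;H_j]\lesssim1$. Since
$v_1\le\log n$ with probability $1-o(1)$, Markov's inequality gives
$\sum_{j<z}v_j^2v_{j+1}^2/j\lesssim1$ with probability $1-o(1)$. Finally,
\eqref{eq:scale} implies $w_j\lesssim v_j$. The exponents of $\log n$ here do not
depend on $C_0$, so (R3) follows.
\end{proof}

\section{A Seeded Copying Process}\label{app:proc}

Fix a regular sequence and a \emph{seed} word $S$ of length $\sigma\ge2\Lambda$.
Put $k=\lceil\sigma/\Lambda\rceil+1\ge3$ and $m=k+z$. We build a random string $x$
from $S$, followed by $k$ \emph{auxiliary} phrases of length $\Lambda$, followed by
$z$ \emph{main} phrases with the given lengths. These need not be its LZ76
phrases.

Renumber the lengths as $\ell_1,\dots,\ell_m$. Conditions (R1)--(R3) persist, with
$\lesssim j$ on the right of (R3). Let $e_0=\sigma$, let $e_j$ be the last position
of phrase $j$, and put $t_j=(j+k)\Lambda\ge e_j$. We assume $e_m\le n$, which is
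checked in Appendix~\ref{app:proof}.

Phrase $j$ is its \emph{source} $x[p_j,p_j+\ell_j-1]$ with the last bit flipped.
The pointers are independent, and $p_j$ is uniform on a set $A_j$. For $j\le k$,
let $A_j=\{1,\dots,\sigma-\Lambda+1\}$. For $j>k$, let $A_j$ consist of the $p$
that are among the last $\min(\ell_i,\ell_j)$ positions of some phrase $i<j$ and
satisfy $p+\ell_j-1\le e_{j-2}$.

The last condition removes at most $2\ell_j$ pointers, so
$|A_j|\ge\sum_{3\le i<j}\min(\ell_i,\ell_j)$ for $j>k$. Thus $\prod_j|A_j|$ is at
least the weight $W$ of the regular sequence. Using (R2) for $j>k$ and
$\sigma\ge2\Lambda$ for $j\le k$, we also get
\begin{equation}\label{eq:A}
|A_j|\gtrsim(j+k)\ell_j=t_j/w_j.
\end{equation}
The sources of phrases $i$ and $i+1$ both lie in $X_i:=x[1,e_{i-1}]$.

Each position of a phrase comes from a position of its source. Following these
links from a position $q$ gives its \emph{lineage}, which starts at $q$ and ends
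at a \emph{root} in the seed. Call $q$ \emph{broken} if its lineage contains one of
$e_0,\dots,e_m$. By induction, an interval without broken positions spells the
substring of $S$ that starts at the root of its first position.

\begin{lemma}\label{lem:lin}
The number $R_j$ of broken positions in phrase $j$ satisfies $\E R_j\lesssim1$. The
expected number of ordered pairs of positions in $X_i$ with a common root is
$\lesssim t_i^2/\sigma$.
\end{lemma}
\begin{proof}
Put $w(q)=w_j$ for $q$ in phrase $j$, and $w(q)=1$ in the seed. Reveal the
pointers from last to first, so that each step of a lineage uses a fresh pointer.

A step from a main phrase $j$ lands at distance less than $\ell_j$ from a phrase
end. Any phrase has at most $2\ell_j$ such positions, so by~\eqref{eq:A} it is
entered with probability $\lesssim1/j$. This has two consequences. First, by
(R3), the expected value of $w$ after the step is $\lesssim1$. Second, with
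probability at least $1/2$ the phrase index is multiplied by at most
$1-(\log n)^{-c}$, for an absolute $c$. A step from an auxiliary phrase reaches the
seed, so the expected number of steps is $\lesssim1$. Therefore
\begin{equation}\label{eq:visit}
\E\sum_{j\text{ visited by the lineage of }q}w_j\lesssim w(q).
\end{equation}

A step from phrase $j$ lands on one of $e_0,\dots,e_{j-1}$ with probability at most
$j/|A_j|\lesssim w_j/\Lambda$. By~\eqref{eq:visit}, a position $q$ that is not
itself an end is broken with probability $\lesssim w(q)/\Lambda$. Summing over a
phrase proves the first claim.

Two distinct lineages in the same phrase are shifted equally and stay distinct.
They can first meet only when one of them, leaving some phrase $j$, lands on the
current position of the other. This has conditional probability at most
$1/|A_j|\lesssim w_j/\sigma$. Hence $q\ne q'$ have a common root with probability
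$\lesssim(w(q)+w(q'))/\sigma$. The second claim follows from
$\sum_{q\le e_{i-1}}w(q)\le t_i$ and $\sigma\le t_i$.
\end{proof}

Let $G_i$ be the event $\sum_{j<i}R_j/j\le(\log n)^c$. By Markov's inequality we
can fix an absolute $c$ with $\Pr(G_m)\ge3/4$. These events decrease with $i$, and
$G_i$ depends only on $p_1,\dots,p_{i-1}$. On $G_i$, the text $X_i$ has
$\lesssim i$ broken positions.

\section{Windows Across Phrase Boundaries}\label{app:win}

For $1\le i<m$, $1\le a\le\ell_i$ and $1\le b\le\ell_{i+1}$, let $O_i(a,b)$ be the
event that $x[e_i-a+1,e_i+b-1]$ is old. We give two seeds for which
\begin{equation}\label{eq:quality}
\Pr\big(O_i(a,b)\cap G_i\big)\lesssim w_iw_{i+1}\Big(\frac Q{ab}+\eta\Big)
\end{equation}
for all such $i,a,b$, with parameters $Q\ge\Lambda$ and $\eta\ge0$. If
$\min(a,b)\lesssim1$ there is nothing to prove, since $a,b\le\Lambda$.

\subsection{A Seed with Few Phrases}

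For an integer $r\ge2$, let $S_q$ be the parity of the largest $v$ such that
$r^v$ divides $q$. We call $v$ the valuation of $q$. For $r=2$ this is the
classical period-doubling word.

\begin{lemma}\label{lem:seed1}
With $\sigma=2\Lambda$, this seed has $z(S)\le2+\log\sigma/\log r$. It
satisfies~\eqref{eq:quality} with $Q=r^2(\Lambda+z)$ and $\eta=0$.
\end{lemma}
\begin{proof}
For $r^v<q<r^{v+1}$ we have $S_q=S_{q-r^v}$. Cutting after each power of $r$
proves the bound on $z(S)$.

\emph{No long word is frequent.} Let $\pi\ge1$ have valuation $v$. Any $2r\pi$
consecutive integers include some $q$ of valuation exactly $v+1$. Then $q+\pi$ has
valuation $v$, so $S_q\ne S_{q+\pi}$. Thus no substring of $S$ of length
$(2r+1)\pi$ has period $\pi$.

Consider an interval of $x$ of length $t$ with $R$ broken positions, and a word
$u$ of least period $\pi$. Occurrences of $u$ start at least $\pi$ apart. If
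$|u|<(2r+1)\pi$, the interval holds at most $(2r+1)t/|u|$ of them. Otherwise, each
has a broken position among its first $(2r+1)\pi$ positions, and one broken
position serves at most $2r+1$ occurrences. In both cases the number of
occurrences is at most
\begin{equation}\label{eq:occ}
(2r+1)(t/|u|+R).
\end{equation}

Condition on $p_1,\dots,p_{i-1}$ satisfying $G_i$. Let $f(u)$ be the number of
occurrences of $u$ in $X_i$, divided by $t_i$. Then
\begin{equation}\label{eq:f}
\sum_{|u|=s}f(u)\le1,\qquad f(u)\lesssim r/|u|\quad(1\le|u|\le\Lambda).
\end{equation}
By~\eqref{eq:A}, the source of phrase $i$ shows $u$ at a prescribed offset with
probability $\lesssim w_if(u)$. The same holds for phrase $i+1$, with $w_{i+1}$, and
the two pointers are independent.

We may assume $a\ge3$ and $b\ge4$. Put $\alpha=\lfloor a/3\rfloor$ and
$\beta=\lfloor(b-1)/3\rfloor$. Let $U$ be the last $3\alpha$ symbols of phrase $i$,
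and let $U'$ be the first $3\beta$ symbols of phrase $i+1$. On $O_i(a,b)$, the word
$UU'$ has an earlier occurrence. We distinguish whether it lies within $X_i$.

\emph{Occurrences within $X_i$.} Put $\gamma=\min(\alpha,\beta)$ and
$\Gamma=\max(\alpha,\beta)$. Here $k=3$, so~\eqref{eq:ds} gives
$d_s:=d_s(X_i)\lesssim sz$. By cancellation,
\[
\sum_{s=\Gamma}^{2\Gamma-1}(d_{s+2\gamma}-d_s)
\le\sum_{s=2\Gamma}^{2\Gamma+2\gamma-1}d_s\lesssim\gamma\Gamma z.
\]
Fix $s\in[\Gamma,2\Gamma)$ with $d_{s+2\gamma}-d_s\lesssim\gamma z$. Let
$(s_1,s_2)=(\gamma,s)$ if $\alpha\le\beta$, and $(s_1,s_2)=(s,\gamma)$ otherwise.

For $c=1,\dots,\gamma$, take the window of $x$ of length $s_1+\gamma+s_2$ in which
$e_i$ is position number $s_1+c$. All these windows lie inside $UU'$. If $UU'$
occurs in $X_i$, then so do all $\gamma$ of them.

Let $v$ be a word of this length, with prefix $v'$ of length $s_1$ and suffix
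$v''$ of length $s_2$. Window $c$ equals $v$ only if two conditions hold. The
source of phrase $i$ must end in $v[1,s_1+c]$ with its last bit flipped, and the
source of phrase $i+1$ must show $v''$ at a prescribed offset. As $c$ varies, the
words in the first condition all extend $v'$. Because of the flip, none is a prefix
of another. Their $f$-values therefore sum to at most $f(v')$, and
\begin{equation}\label{eq:avg}
\gamma\Pr(UU'\text{ occurs in }X_i)\lesssim w_iw_{i+1}\sum_vf(v')f(v''),
\end{equation}
where $v$ ranges over the distinct substrings of $X_i$ of length $s+2\gamma$.

Bound the factor for the end of length $\gamma$ by~\eqref{eq:f}, and group the
words $v$ by their other end $u$, of length $s$. Suppose that $u$ arises from
$c(u)$ words. Then $\sum_uc(u)=d_{s+2\gamma}$. Among the $d_s$ substrings $u$ of
$X_i$, at most $2\gamma$ have $c(u)=0$, since these occur only near one end of
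$X_i$. Hence
\begin{align*}
\sum_uc(u)f(u)&\le1+(d_{s+2\gamma}-d_s+2\gamma)\max_uf(u)\\
&\lesssim1+r\gamma z/\Gamma.
\end{align*}
The probability in~\eqref{eq:avg} is thus
\[
\lesssim w_iw_{i+1}\Big(\frac r{\gamma^2}+\frac{r^2z}{\gamma\Gamma}\Big)
\le w_iw_{i+1}\frac{Q}{\alpha\beta}.
\]

\emph{Other occurrences.} An earlier occurrence of $UU'$ that ends after $e_{i-1}$
begins with an occurrence of $U$ inside the last $3\Lambda$ positions of
$x[1,e_i]$. By (R2), these positions meet $\lesssim1$ phrases. By
Lemma~\ref{lem:lin} and~\eqref{eq:occ}, the unconditional expected number of such
occurrences of $U$ is $\lesssim r\Lambda/\alpha$.

Now condition on $p_1,\dots,p_i$. An occurrence at shift $d\ge1$ forces $U'$ to be
one particular word, through the equations $x_q=x_{q-d}$. On $G_i$, this word has
probability $\lesssim w_{i+1}r/\beta$. This case therefore contributes
$\lesssim w_{i+1}r^2\Lambda/(\alpha\beta)$. Adding the two cases
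proves~\eqref{eq:quality}.
\end{proof}

\subsection{A Seed for Larger $z$}

Let $\sigma=2\Lambda+\lceil z^{4/5}\rceil$ and $B=\lceil\log\sigma\rceil$. Let $S$
be a prefix of a de Bruijn word of order $B$, so that its substrings of length $B$
are all different.

\begin{lemma}\label{lem:seed2}
This seed satisfies~\eqref{eq:quality} with $Q=\Lambda$ and $\eta=z^{-1/5}$.
\end{lemma}
\begin{proof}
We may assume $a,b>B$. On $O_i(a,b)$ the window $x[e_i-B,e_i+B]=u\,x_{e_i}u'$ is
old. The words $u$ and $u'$ are unaltered copies of two intervals of $X_i$ of
length $B$.

Put $\theta=z^{1/5}$. Call such an interval \emph{plain} if it has no broken
position and the root of its first position is shared by at most
$\theta t_i/\sigma$ positions of $X_i$. By Lemma~\ref{lem:lin}, the expected number
of intervals that are not plain is $\lesssim i+t_i/\theta$. So one of our two
intervals fails to be plain with probability
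$\lesssim(w_i+w_{i+1})(1/\Lambda+1/\theta)$. This is within~\eqref{eq:quality},
because $ab\le\Lambda^2$.

From now on we count only outcomes in which both intervals are plain. The content
of a plain interval determines the root of its first position. Given the earlier
pointers, $u$ therefore takes a specified value with probability
$\lesssim w_i\theta/\sigma$. Independently, the same holds for $u'$ with $w_{i+1}$.

By~\eqref{eq:ds}, $X_i$ has $\lesssim\sigma+z$ distinct substrings of length $2B+1$.
The window occurs in $X_i$ with probability
\[
\lesssim w_iw_{i+1}(\sigma+z)\theta^2/\sigma^2\lesssim w_iw_{i+1}z^{-1/5}.
\]
If it is old but does not occur in $X_i$, its leftmost occurrence contains
$e_{i-1}$ or $e_i$. This leaves $O(B)$ starting positions, each of which forces
$u'$ given $x[1,e_i]$. Their contribution is $\lesssim w_{i+1}\theta/\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

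\subsection{Most Phrases Can Be Recovered}

Call a main phrase $j$ \emph{greedy} if $\ell_j\ge2$, the occurrence
$x[p_j,p_j+\ell_j-2]$ is new, and the phrase does not occur in $X_j$. Given $x$ and
$e_{j-1}$, the length and pointer of a greedy phrase are determined. The phrase is
the shortest prefix of the remaining text that is absent from $X_j$, and its
pointer is a leftmost occurrence.

\begin{lemma}\label{lem:greedy}
For either seed, with probability at least $1/2$ at most
\[
F=(\log n)^{C_1}z\,(Q/\Lambda^2+\eta)
\]
main phrases are not greedy. Here $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a main phrase $j$ of length $\ell=\ell_j\ge2$. Consider the positions $p$ that
are among the last $\min(\ell_i,\ell)$ of some phrase $i<j$ and satisfy
$p+\ell-1\le e_{j-1}$. They include $A_j$. Call such a position \emph{bad} if
$x[p,p+\ell-2]$ is old.

Suppose that $p_j$ is not bad but phrase $j$ occurs in $X_j$, and let $p'$ be its
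leftmost occurrence. The word $u=x[p_j,p_j+\ell-2]$ occurs at $p'$, and the flipped
bit gives $p'\ne p_j$. Hence $p'>p_j>\sigma$. The occurrence of the phrase at $p'$
is new, so it contains the end of the phrase in which it starts. Thus $p'$ is bad.
It determines $p_j$, which is the leftmost occurrence of $u$. The number of
pointers that make phrase $j$ non-greedy is therefore at most twice the number of
bad positions.

Write a position of phrase $i$ as $p=e_i-a+1$. At most $j$ positions have
$a=\ell$. If $a<\ell$ and $p$ is bad, then $O_i(a,b)$ holds with
$b=\min(\ell-a,\ell_{i+1})$. Also,
\[
\sum_{a<\ell}\frac1{ab}\lesssim\frac1\ell+\frac1{\ell_{i+1}}
\lesssim\frac{w_jw_{i+1}}\Lambda.
\]
By~\eqref{eq:quality}, (R3) and $Q\ge\Lambda$, the expected number of bad positions,
counted on $G_j$, is
\[
\lesssim j+\sum_{i<j}w_iw_{i+1}^2\Big(\frac{Qw_j}\Lambda+\eta\ell\Big)
\lesssim j\Big(\frac{Qw_j}\Lambda+\eta\ell\Big).
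\]
The pointer $p_j$ is independent of $X_j$ and $G_j$. Dividing by
$|A_j|\gtrsim j\ell$ gives
\[
\Pr(j\text{ is not greedy},\ G_j)\lesssim Qw_j^2/\Lambda^2+\eta.
\]
This also holds trivially if $\ell_j=1$. By (R3), the sum of $w_j^2$ over the main
phrases is $\lesssim z$. Markov's inequality and $\Pr(G_m)\ge3/4$ finish the proof.
\end{proof}

\subsection{Reaching the Exact Length and Level}

\begin{lemma}\label{lem:fix}
Let $2\le z\le n$ and let $h\ge1$ be an integer. Suppose that at least $Vn^{-h}$
strings have length between $2$ and $n-4h\log n$ and at most $z+h$ phrases. Then
$N(n,z)\ge Vn^{-9h}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:V} and Lemma~\ref{lem:dom}, $V_{i+1}(n+z)/V_i(n+z)\ge n/8$ for $i<z$.
By Lemma~\ref{lem:canon} and~\eqref{eq:MV}, the strings of length at most $n$ with
between $1$ and $z-2h$ phrases number at most $8V(8/n)^{2h}\le Vn^{-h}/2$. So at
least half of the given strings have more than $z_0=\max(1,z-2h)$ phrases.

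Cut each of these after phrase $z_0$. This removes at most $3h$ phrases, each
specified by a pointer, a length and a bit. One prefix thus comes from at most
$(2n^2+1)^{3h}\le n^{7h}$ strings. We obtain at least $Vn^{-9h}$ distinct prefixes,
each made of $z_0$ complete phrases.

After a complete phrase we can append another one of length at most
$\lfloor\log n\rfloor+1$. Indeed, there are more than $n$ continuations of that
length, and each earlier starting position matches only one. Append $z-z_0-1$
phrases in this way. The length is still below $n$. Now repeat the last symbol up
to length $n$, which adds exactly one phrase. The result has $z$ phrases, and its
first $z_0$ phrases recover the prefix.
\end{proof}

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Lemma~\ref{lem:canon} and~\eqref{eq:MV}. For the lower bounds
in (a) and (b), take an integer $h\ge1$ and put
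\[
L=\frac n{z+10C_0h\log n}.
\]
We claim that $N(n,z)\ge Vn^{-O(h)}$, with an absolute implied constant, whenever
one of the two seeds satisfies
\begin{equation}\label{eq:cond}
L\ge\log n,\qquad\max\{k,\ z(S),\ F,\ z/L\}\le h.
\end{equation}

Under~\eqref{eq:cond}, every string generated from a regular sequence has length at
most
\[
zL+z+2k\Lambda\le n-5C_0hL\log n.
\]
This verifies $e_m\le n$. The string has at most $z(S)+k+z\le z+2h$ LZ76 phrases.

By Lemmas~\ref{lem:reg} and~\ref{lem:greedy}, at least $V_z(zL)/4$ choices of
lengths and pointers have at most $h$ non-greedy main phrases. By~\eqref{eq:V} and
$z^2/n\le z/L\le h$,
\[
\frac V{V_z(zL)}\le\Big(1+\frac zn\Big)^{2z}
\Big(1+\frac{10C_0h\log n}z\Big)^{2z}=n^{O(h)}.
\]
Such a choice is determined by its string, the auxiliary pointers, and the index,
length and pointer of each non-greedy phrase. Each string therefore arises
$n^{O(h)}$ times, and we have $Vn^{-O(h)}$ distinct strings. Since $L\ge\log n$, they
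are short enough for Lemma~\ref{lem:fix}, applied with a constant multiple of $h$.
This proves the claim.

For (a), take $h=\lceil2/\varepsilon\rceil+3$ and the first seed with
$r=\lceil n^{\varepsilon/2}\rceil$. For large $n$ we have
$L\ge n^{1/2+\varepsilon}/2$ and $z/L\le2n^{-2\varepsilon}$. Also $k=3$ and
$z(S)\le2+2/\varepsilon$. Finally,
$F\lesssim r^2z(\Lambda+z)/\Lambda^2\lesssim n^{-\varepsilon}$,
so~\eqref{eq:cond} holds.

For (b), part (a) covers $z\le n^{1/3}$. For larger $z$, let $E$ be the minimum in
the statement. Take $h=\lceil E(\log n)^{C_2}\rceil$ and $A=C_2+2$, with $C_2$ a large
absolute constant. Then $h\log n=o(z)$, so $n/(2z)\le L\le n/z$. In particular,
$L\ge\log n$ and $z/L\le2E$.

If $E=(1+z^2/n)^2$, use the first seed with $r=2$. It has $k,z(S)\lesssim1$ and
$F\lesssim E$. Otherwise $(1+z^2/n)^2>z^{4/5}$, which forces $L\le z^{4/5}$. The
second seed then has $k,z(S)\le\sigma\lesssim z^{4/5}$ and
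$F\lesssim z/L+z^{4/5}\lesssim E$. The exponents hidden in these bounds do not depend
on $C_2$, so~\eqref{eq:cond} holds once $C_2$ is large enough.

For (c), take all strings of length $s=\lfloor z\log n\rfloor\le(1-\varepsilon)n$.
Every binary string of length $s$ has at most $s/(\log s-O(\log\log s))$
phrases~\cite[Thm.~2]{lz}. Here this is $z+O(z\log\log n/\log n)$. Since
$Z_z\le z!$, \eqref{eq:V} gives $\log V\le s+O(z\log\log n)$. Apply
Lemma~\ref{lem:fix} with $h=O(z\log\log n/\log n)$.
\end{proof}

\section{The Constant $\kappa$}\label{app:kappa}

\begin{lemma}
There is $\mu\in[-\ln2,0]$ such that $a_z:=\ln(Z_z/z!)=\mu z+O(\log^2z)$ for
$z\ge2$.
\end{lemma}
\begin{proof}
Write $Z_z=\sum_\tau\omega(\tau)$ over increasing trees $\tau$. Here $\omega(\tau)$
is the expected product of the edge weights when the lengths are independent
exponentials of mean one. Its conditional expectation given one length is
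nondecreasing in that length.

\emph{Joining.} Let $z=s+t$. Take trees $\tau_1$ and $\tau_2$ of sizes $s$ and $t$.
Give $\tau_2$ any $t$ labels from $\{2,\dots,z\}$, and attach its root to the root of
$\tau_1$. By Harris's inequality for increasing functions of independent variables,
the new tree has weight at least $\omega(\tau_1)\omega(\tau_2)/2$. Each tree arises
at most $z$ times, so $2zZ_z\ge\binom{z-1}tZ_sZ_t$. Hence
\begin{equation}\label{eq:super}
a_{s+t}\ge a_s+a_t-O(\log(s+t)).
\end{equation}
De Bruijn and Erd\H{o}s~\cite{dbe} proved that $a_z/z$ has a limit whenever
$a_{s+t}\ge a_s+a_t-\phi(s+t)$ with $\phi$ positive, nondecreasing and
$\sum_z\phi(z)/z^2<\infty$. Call the limit $\mu$. Lemma~\ref{lem:dom} gives
$-\ln2\le\mu\le0$. Repeated doubling in~\eqref{eq:super} gives
$a_z\le\mu z+O(\log z)$.

\emph{Splitting.} In a tree of size $z\ge4$, take a deepest vertex $v$ with at least
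$z/4$ proper descendants. Some of its child subtrees have total size
$s\in[z/4,3z/4]$. Let $\tau_1$ consist of these subtrees and $v$. Let $\tau_2$ be the
tree left when the subtrees are deleted.

By Lemma~\ref{lem:dom}, restricting all lengths to be at most some $y_*=O(\log z)$
loses at most half of $Z_z$. Given $y_v\le y_*$, the conditional weight of $\tau_1$
is at most $e^{y_*}\omega(\tau_1)$, by monotonicity. The original tree is determined
by $\tau_1$, $\tau_2$, the vertex $v$ and a set of $s$ labels. Thus
\[
Z_z\le z^{O(1)}\max_{z/4\le s\le3z/4}\binom zsZ_{s+1}Z_{z-s}.
\]
Since $Z_{s+1}\le sZ_s$, some $s$ in this range satisfies
\begin{equation}\label{eq:sub}
a_z\le a_s+a_{z-s}+O(\log z).
\end{equation}

Fix an integer $J\ge2$. Apply~\eqref{eq:sub} repeatedly to a large $z$, until all
parts lie in $[J,4J]$. Each split shrinks sizes by a factor of at least $4/3$, so
the errors sum to $O((z/J)\log J)$. There are at least $z/(4J)$ parts, and
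$a_z-\mu z=o(z)$. Letting $z\to\infty$ shows that some $s\in[J,4J]$ has
$a_s\ge\mu s-O(\log J)$.

Any $z$ is a sum of $O(\log z)$ such sizes and a remainder below $8$, as one sees by
taking $J=\lfloor z/4\rfloor$ and iterating. Now~\eqref{eq:super} gives
$a_z\ge\mu z-O(\log^2z)$.
\end{proof}

\end{document}
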